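# A Short Network Flow Proof for the Unit-time Open Shop with Convex or Concave Completion Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Shakhlevich described the completion times of unit-time open shop schedules by linear inequalities. From this they derived polynomial algorithms for minimizing $\sum w_if(C_i)$, where $w_i\ge0$ and $f$ is nondecreasing and either convex or concave. We give a short proof of these results that relies on no earlier scheduling theorem. One cut computation yields the inequalities, and their consecutive differences are the conservation equations of a network flow. The algorithms are exact, except that the preemptive problem with a nonquadratic convex $f$ is solved to a prescribed accuracy. We also show that if the number of machines and an arbitrary nondecreasing $f$ are part of the input, then the problem is NP-hard, with or without preemption.

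*Keywords:* Scheduling; Open shop; Parallel machines; Network flow; Computational complexity

## 1 Introduction

In a unit-time open shop, each of $n$ jobs needs one unit of processing on each of $m$ machines, in any order. No machine works on two jobs at once, and no job is on two machines at once. In the preemptive version an operation may be split into finitely many pieces. A companion problem has $m$ identical parallel machines and $n$ preemptable jobs of length $m$.

In both models, $\mathbf C=(C_1,\dots,C_n)$ denotes the vector of job completion times, and the cost is

$$F(\mathbf C)=\sum_{i=1}^n w_if(C_i),$$

where $w_i\ge0$ and $f$ is nondecreasing on $[0,\infty)$. Convex examples are $t$, $t^2$, $e^{\alpha t}$ and $(\max\{t-d,0\})^2$, with $\alpha>0$. The last one covers squared waiting times and squared tardiness for a common due date. The discounted cost $1-e^{-\alpha t}$ is concave.

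Cheng and Shakhlevich [5] gave a polyhedral description of the ordered completion time vectors and used it to minimize $F$ in polynomial time. Their proof combines:

- an equivalence between the two machine models [3, 4];
- a deadline feasibility criterion [8, 9] and Sahni's algorithm [15];
- a case analysis bounding the completion times;
- total unimodularity and the linear programming algorithm of Vavasis and Ye [19], or convex programming in the preemptive case;
- Tanaev's theorem on preemption under concave costs [18].

Among related results, Shakhlevich [17] constructs optimal schedules for symmetric convex or concave objectives, which excludes unequal weights. Kravchenko and Werner [10] reduce the preemptive convex problem, even on uniform machines, to convex programming. Baptiste et al. [2] treat $\sum C_i$ with release dates by linear programming.

Our first aim is to prove the results of [5] directly. We derive the polyhedron and the equivalence of the models together, by a cut computation in Horn's network [9]. We then subtract consecutive inequalities, a classical device of Veinott and Wagner [20], and obtain a flow problem with $n+1$ nodes and $2n$ arcs. A local exchange shows that, for convex $f$, a cheapest flow is already in the right order. The concave case is a summation by parts. Dürr and Hurand [6] simplified other scheduling programs to network problems in a similar spirit. For convex $f$, our route finds optimal nonpreemptive completion times in $O(n^2m\log n)$ operations, against $O((nm)^{6.5}\log(nm))$ in [5].

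Our second aim is to settle the scope of the theorem. The abstract of [5] announces it for arbitrary nondecreasing costs, whereas the algorithms there assume that $f$ is convex or concave. We prove the theorem under that same assumption. The unrestricted statement is false unless P = NP, as we show by a separate reduction.

In three-field notation, the two *continuous* problems are $O|p_{ik}=1,pmtn|F$ and $P|p_i=m,pmtn|F$. The two *discrete* problems are $O|p_{ik}=1|F$ and $P|p_i=m,[pmtn]|F$, where $[pmtn]$ means that all pieces start and end at integer times. Running times count arithmetic operations and evaluations of $f$.

Section 2 derives the polyhedron, and Section 3 turns it into a network. Section 4 completes the proof of the main result, Theorem 2, and states the hardness result. Section 5 concludes. The hardness proof, which Theorem 2 does not use, is in the Appendix.

## 2 The region of feasible completion times

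We use the max-flow min-cut theorem, including its integral form, and two textbook results.

**Result A** (König; see [16, Ch. 20]) *The $E$ edges of a bipartite graph with maximum degree at most $m$ can be colored with $m$ colors so that adjacent edges receive different colors. This takes $O(E^2)$ time.*

**Result B** ([1, Ch. 14], [13]) *Consider a feasible flow problem with $O(n)$ nodes and arcs and nondecreasing convex arc costs. Let the supplies be integers with total $U$, and let the finite capacities be integers not exceeding $U$. Successive shortest paths find a cheapest integer flow with $O(Un\log n)$ cost evaluations, additions, subtractions and comparisons. Scaling finds one in time polynomial in $n$ and $\log U$.*

Put $C_i=0$ for $i\le0$. We call the indices $\mu-m+1,\dots,\mu$ *window $\mu$*, and define its *slack* by

$$s_\mu=\sum_{i=\mu-m+1}^{\mu}C_i-\mu m,\qquad \mu=0,\dots,n. \tag{1}$$

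The scheduling polyhedron is

$$\mathcal P=\{\mathbf C:\ C_1\le\dots\le C_n,\ \ s_1,\dots,s_n\ge0\}.$$

For ordered vectors, the inequalities with $\mu\le m$ say only that $C_1\ge m$. Thus $\mathcal P$ is the polyhedron $\mathcal P^1$ of [5].

**Theorem 1** *For deadlines $0\le D_1\le\dots\le D_n$, the following are equivalent:*

(a) $\mathbf D\in\mathcal P$;

(b) *some preemptive open shop schedule meets the deadlines;*

(c) *some preemptive parallel machine schedule meets the deadlines.*

*If $\mathbf D\in\mathcal P$ is integer, the schedule in* (b) *can be taken nonpreemptive, with integer starting times.*

**Proof.** An open shop schedule is also a parallel machine schedule, so (b) implies (c).

For a set $J$ of jobs, let $g(J)$ be the sum of its $m$ largest deadlines, or of all of them if $|J|<m$. Counting how many of these deadlines exceed $t$ gives

$$g(J)=\int_0^\infty\min\bigl\{m,\ |\{i\in J: D_i>t\}|\bigr\}\,dt .$$

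Among sets of size $\mu$, the set $\{1,\dots,\mu\}$ minimizes $g$. Hence (a) says exactly that

$$g(J)\ge m|J|\quad\text{for all }J. \tag{2}$$

Under (c), the integrand bounds the number of jobs of $J$ in process at time $t$. So (c) implies (2).

Now assume (2). Split $[0,D_n]$ into intervals $I$ at the deadlines, or into unit slots if $\mathbf D$ is integer. Form a network with the following arcs:

- from a source to each job, with capacity $m$;
- from job $i$ to each interval $I\subseteq[0,D_i]$, with capacity $|I|$;
- from each interval $I$ to a sink, with capacity $m|I|$.

Take a cut, and let $J$ be the jobs on its source side. An interval $I$ contributes either $m|I|$ to the cut, or $|I|$ for each of its neighbors in $J$. The cut therefore has capacity at least $m(n-|J|)+g(J)\ge mn$. Consequently a maximum flow gives amounts $y_{iI}\ge0$, positive only when $I\subseteq[0,D_i]$, with

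$$\sum_I y_{iI}=m,\qquad y_{iI}\le|I|,\qquad \sum_i y_{iI}\le m|I| .$$

In the integer case take $y_{iI}\in\{0,1\}$. The pairs with $y_{iI}=1$ form a bipartite graph in which jobs have degree $m$ and slots have degree at most $m$. Color it by Result A and read the colors as machines, as in [4]. Every job then visits every machine once.

In the general case we use a form of McNaughton's wrap-around rule [12]. Regard $I$ as a circle and lay out consecutive arcs of lengths $y_{1I}/m,\dots,y_{nI}/m$ on it. Machine $k$ follows this pattern rotated by $k|I|/m$. Each arc has length at most $|I|/m$, so its $m$ rotations do not overlap. Job $i$ receives $\sum_Iy_{iI}/m=1$ unit on each machine. ∎

The other polyhedral statements of [5, Theorems 1 and 2] follow. Take a schedule meeting $\mathbf D\in\mathcal P$ and renumber its jobs by completion time. Its vector satisfies $\mathbf C\le\mathbf D$ and $\mathbf C\in\mathcal P$. Hence every nondominated point of $\mathcal P$ is attained exactly. Likewise, an integer point dominated by no other integer point is attained without preemption.

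To approximate an arbitrary $\mathbf D\in\mathcal P$, insert an idle period of small length $\varepsilon$ at each $D_i$, delaying all later work. Then move a piece of job $i$ of length $\varepsilon$ into the $i$th period. Job $i$ now finishes at $D_i+i\varepsilon$.

From now on let $w_1\ge\dots\ge w_n$, and consider the problem

$$\text{Minimize } F(\mathbf C)\quad\text{subject to }\ \mathbf C\in\mathcal P,\ \ C_n\le nm. \tag{3}$$

**Lemma 1** *For either continuous problem, each schedule gives a feasible point of (3) of no greater cost, and conversely. The same holds for either discrete problem and the integer points of (3).*

**Proof.** In a nonpreemptive open shop schedule, first round all starting times down; unit operations that were disjoint stay disjoint. The jobs differ only in weight, so we may interchange two jobs $i<j$ with $C_i>C_j$. This lowers the cost by $(w_i-w_j)(f(C_i)-f(C_j))\ge0$. Once sorted, the vector lies in $\mathcal P$ by Theorem 1. Replacing each $C_i$ by $\min\{C_i,nm\}$ keeps it there, because one entry $nm$ suffices for any window. The converse is Theorem 1. ∎

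## 3 Two properties of the inequalities

Let $\mathcal Q$ be the set of vectors in $[0,nm]^n$ with $s_1,\dots,s_n\ge0$. The feasible points of (3) are the ordered vectors of $\mathcal Q$. We show that $\mathcal Q$ is a set of flows and that, for convex $f$, the order need not be imposed.

### 3.1 Flow property

Subtracting consecutive equations shows that (1) is equivalent to $s_0=0$ together with

$$C_j+s_{j-1}=m+C_{j-m}+s_j,\qquad j=1,\dots,n. \tag{4}$$

Take nodes $1,\dots,n$, each with supply $m$, and a sink $n+1$. For $j=1,\dots,n$ introduce

- an arc from $j$ to $\min\{j+m,n+1\}$, with flow $C_j$, capacity $nm$ and cost $w_jf(C_j)$;
- an arc from $j+1$ to $j$, with flow $s_j$, infinite capacity and no cost.

Equation (4) is flow conservation at node $j$. Thus the feasible flows are exactly the points of $\mathcal Q$, and their cost is $F$.

For example, let $n=3$, $m=2$ and $\mathbf C=(2,3,3)$. Node 3 holds its own two units and two from node 1. It sends three to the sink and one back to node 2, which then also sends three to the sink.

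### 3.2 Order property

The order constraints are also dropped in [5], by an appeal to job interchange. The remaining inequalities are not symmetric in the jobs, so this step needs its own argument. To break ties, put

$$F_\eta(\mathbf C)=F(\mathbf C)+\eta\sum_{j=1}^n(n-j)C_j,\qquad \eta>0 .$$

**Lemma 2** *Let $f$ be convex, and let $\delta=1/N$ for a positive integer $N$. Every minimizer of $F_\eta$ over $\mathcal Q\cap\delta\mathbb Z^n$ satisfies $C_1\le\dots\le C_n$.*

**Proof.** Suppose that $j$ is the first index with $C_j>C_{j+1}$. Then $C_{j-m}\le C_{j+1-m}$, and (4) gives

$$s_{j+1}-s_j=C_{j+1}-C_{j+1-m}-m<C_j-C_{j-m}-m=s_j-s_{j-1}.$$

Hence $2s_j>s_{j-1}+s_{j+1}\ge0$, and so $s_j\ge\delta$.

Move $\delta$ from $C_j$ to $C_{j+1}$. The only slack that falls is $s_j$, so the vector stays in $\mathcal Q$. Since $C_j-\delta\ge C_{j+1}$, $w_j\ge w_{j+1}$, and $f$ is convex and nondecreasing,

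$$w_j\bigl(f(C_j)-f(C_j-\delta)\bigr)\ge w_{j+1}\bigl(f(C_{j+1}+\delta)-f(C_{j+1})\bigr).$$

Thus $F_\eta$ falls by at least $\eta\delta$, a contradiction. ∎

## 4 Algorithms and complexity

Write $\Lambda=\bigl(f(nm+1)-f(nm)\bigr)\sum_iw_i$.

**Theorem 2** *Let the weights be nonnegative and let $f$ be nondecreasing.*

1) *If $f$ is convex, optimal completion times for the discrete problems can be found in $O(n^2m\log n)$ operations, and an optimal schedule in $O(n^3m^2)$ operations.*

2) *If $f$ is convex, the continuous problems can be solved within any additive error $\varepsilon>0$ in time polynomial in $n$, $m$ and $\log(2+\Lambda/\varepsilon)$. They can be solved exactly in polynomial time if, in addition, the weights are rational and $f$ is a rational polynomial of degree at most two on $[m,\infty)$.*

3) *If $f$ is concave, one schedule is optimal for all four problems, and it can be built in $O(n\log n+nm)$ operations.*

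We prove the three parts in turn.

### 4.1 Convex costs: The discrete problems

Find an integer flow minimizing $F_\eta$ in the network of Section 3.1. Treat $\eta$ as infinitesimal, that is, compare costs $a+b\eta$ lexicographically. By Result B with $U=nm$, this takes $O(n^2m\log n)$ operations. The resulting vector minimizes $F$ over the integer points of $\mathcal Q$. It is ordered by Lemma 2, and hence optimal by Lemma 1.

Theorem 1 supplies the schedule. Its network has $O(n^2m)$ arcs and needs at most $nm$ augmentations, and the coloring involves $nm$ edges. This proves 1).

### 4.2 Convex costs: The continuous problems

By Lemma 1 it suffices to solve the convex program (3) and apply Theorem 1. For quadratic $f$ this is a convex quadratic program, which is exactly solvable in polynomial time [14], as noted in [5].

For general $f$ the optimum may be irrational, and we work on a grid. Put

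$$N=\lceil2\Lambda/\varepsilon\rceil+1,\qquad \delta=1/N,\qquad \eta=\varepsilon/(2n^3m).$$

Measure flow in units of $\delta$ and minimize $F_\eta$ by scaling (Result B with $U=Nnm$). The minimizer $\mathbf C$ is feasible for (3) by Lemma 2.

Take any feasible $\mathbf C^*$ and round it up to the grid. The rounded point $\hat{\mathbf C}$ is feasible, and by convexity its cost is larger by at most $\delta\Lambda$. Therefore

$$F(\mathbf C)\le F_\eta(\hat{\mathbf C})\le F(\mathbf C^*)+\delta\Lambda+\eta n^3m\le F(\mathbf C^*)+\varepsilon .$$

This proves 2).

### 4.3 Concave costs

Process the jobs in consecutive groups of $m$: job $i$ starts on machine $k$ at time $m(\lceil i/m\rceil-1)+((i+k)\bmod m)$. The completion times are $C_i^0=m\lceil i/m\rceil$, and all their slacks vanish by (4). For any $\mathbf C\in\mathcal P$, adding the windows $\mu,\mu-m,\dots$ therefore gives $\sum_{i\le\mu}(C_i-C_i^0)\ge0$.

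We finish with the standard summation argument for majorization inequalities (see [11]). Let $\gamma_i=w_if'(C_i)$, where $f'$ is the right derivative, and let $\gamma_{n+1}=0$. By concavity and monotonicity, $\gamma_1\ge\dots\ge\gamma_{n+1}$ and

$$F(\mathbf C)-F(\mathbf C^0)\ \ge\ \sum_{i=1}^n\gamma_i(C_i-C_i^0)=\sum_{\mu=1}^n(\gamma_\mu-\gamma_{\mu+1})\sum_{i\le\mu}(C_i-C_i^0)\ \ge\ 0 .$$

By Lemma 1 this proves 3), and completes the proof of Theorem 2. ∎

### 4.4 Arbitrary nondecreasing costs

Monotonicity alone does not give a polynomial algorithm unless P = NP.

**Theorem 3** *Suppose that the input contains $m$, the weights and a nondecreasing step function $f$, with the weights and the values of $f$ written in binary. Then all four problems are NP-hard.*

The proof is in the Appendix.

## 5 Conclusions

The polyhedron of the unit-time open shop comes from one cut condition, and its window inequalities describe a network flow. Convex costs need only one further exchange argument, and concave costs are minimized by the schedule in which every window is tight. The reduction behind Theorem 3 uses weights of exponentially different sizes. It leaves open the complexity of minimizing the unweighted sum $\sum f(C_i)$ for an arbitrary nondecreasing $f$.

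## Appendix

**Proof of Theorem 3.** We reduce from 3-PARTITION. The input consists of positive integers $B$ and $b_1\le\dots\le b_q$, with $3\mid q$, $B/4<b_j<B/2$ and $\sum b_j=qB/3$. The question is whether the $b_j$ can be split into triples of sum $B$. This is NP-complete even when $B$ is written in unary [7].

*Step 1: A table that permutes the numbers.* Put $a_j=B^2b_j+b_j^2$. Divide a sum of two or three of these numbers by $B^2$. The quotient is the sum of the corresponding $b_j$, and the remainder is the sum of their squares. Hence:

- a sum of two of the $a_j$ determines its summands up to order;
- a sum of three lies in $R=\{B^3,\dots,B^3+B^2-1\}$ exactly when the corresponding $b_j$ add up to $B$.

Let $K=q^2+1$. A *table* is an array with entries $z_{kj}\in Z_{kj}$, for $0\le k\le K$ and $1\le j\le q$, where

$$Z_{0j}=\{a_j\},\qquad Z_{kj}=\{a_1,\dots,a_q\}\ \ (0<k<K),\qquad Z_{Kj}=\begin{cases}R,& j\equiv1\pmod 3,\\ \{0\},&\text{otherwise.}\end{cases}$$

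For $k\ge1$ put $\Delta_{kj}=\sum_{l\le j}(z_{kl}-z_{k-1,l})$. In row $k$ with $0<k<K$, *mark* position $q$ and all positions $j\equiv k\pmod2$. In row $K$, mark the multiples of 3. A table is *good* if all $\Delta_{kj}\ge0$, with equality at the marked positions. We claim that a good table exists exactly when a partition does.

In a good table, the marks cut each row $0<k<K$ into segments of one or two entries. Each segment has the same sum as the segment above it, so the row is a permutation of the previous row. The marks of row $K$ then force the consecutive triples of row $K-1$ to have sums in $R$. These triples form a partition.

Conversely, given a partition, list the $a_j$ triple by triple. Running bubble sort backwards, we reach this list from row 0 by at most $\binom q2$ adjacent swaps, each moving the larger entry to the left. A swap at positions $j,j+1$ increases the $j$th prefix sum and changes no other. Position $j$ is unmarked in one of any two consecutive intermediate rows, so we make the swap in that row and copy the preceding row in the other. The desired list is thus in place by row $K-1$. In row $K$, write the sum of each triple in its first position. The resulting table is good.

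*Step 2: Tables as completion times.* Put

$$G=2B^3,\qquad m=q+\sum_{j=1}^q(jG+a_j),\qquad n=(K+1)m .$$

Every table entry is less than $G$, and $m>(q+1)G$. Divide the jobs into consecutive blocks $k=0,\dots,K$ of size $m$, and give each job $i$ a list $X_i$ of times:

- The first $m-q$ jobs of block $k$ are *fillers*. Their list is $\{m\}$ if $k=0$, and $\{(k+1)m-1\}$ otherwise.
- For $j=1,\dots,q$, job $\mu(k,j)=(k+1)m-q+j$ has the list $(k+1)m+jG+Z_{kj}$.

Two consecutive lists are either the same singleton, or the first lies strictly below the second. So the vectors with all $C_i\in X_i$ are ordered, and they correspond one-to-one to tables.

For such a vector we follow the slack using $s_\mu-s_{\mu-1}=C_\mu-C_{\mu-m}-m$. It is zero on the fillers of block 0 and rises to $m-q$ over the rest of that block. It falls back to zero, by unit steps, over the fillers of block 1. From then on it is unchanged at fillers, and changes by $z_{kj}-z_{k-1,j}$ at job $\mu(k,j)$. Thus $s_{\mu(k,j)}=\Delta_{kj}$ for $k=1$, and also for $k>1$ whenever $s_{\mu(k-1,q)}=0$.

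Let $T$ consist of $m-q$, $2m-q$ and the indices $\mu(k,j)$ of all marked positions. Position $q$ is marked in every row $k\ge1$. By induction on $k$, the table is therefore good exactly when $\mathbf C\in\mathcal P$ and $s_\mu=0$ for all $\mu\in T$.

*Step 3: The objective.* Let $c_i$ be the number of windows in $T$ that contain job $i$. Windows $m-q$ and $2m-q$ cover block 0, and window $\mu(k,q)$ covers block $k\ge1$. So $1\le c_i\le n$, and the weights $w_i=c_i/n^{2i}$ are positive and decreasing.

Write $l_i=\min X_i$ and $u_i=\max X_i$, with $u_0=0$ and $l_{n+1}=nm$. Note that $u_n<n+m\le nm$. Let $h$ be the continuous function on $[0,nm]$ with $h(0)=0$, slope $n^{2i}$ on $(l_i,u_i)$ for $1\le i\le n$, and slope $n^{2i+1}$ on $(u_i,l_{i+1})$ for $0\le i\le n$. It is strictly increasing, and $h(t)-n^{2i}t$ attains its minimum $\beta_i$ exactly on $[l_i,u_i]$.

For $0\le t\le nm$ put $f(t)=h(\bar t)$, where $\bar t$ is the least element of $X_1\cup\dots\cup X_n\cup\{nm\}$ with $\bar t\ge t$. Keep $f$ constant after $nm$. Then $f$ is a nondecreasing step function, and on $[0,nm]$

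$$w_if(t)\ge c_it+w_i\beta_i,\qquad\text{with equality exactly for }t\in X_i .$$

Every feasible point of (3), integer or not, therefore satisfies

$$F(\mathbf C)\ \ge\ \sum_{\mu\in T}(s_\mu+\mu m)+\sum_iw_i\beta_i\ \ge\ \sum_{\mu\in T}\mu m+\sum_iw_i\beta_i=:Y .$$

Equality holds throughout exactly when all $C_i\in X_i$ and all slacks in $T$ vanish. Such a point is integer and corresponds to a good table. By Lemma 1, each of the four problems has a schedule of cost at most $Y$ exactly when the partition exists.

Finally, $n$ and $m$ are polynomial in $q$ and $B$, the function $f$ has $O(nm)$ steps, and all numbers have $O(n\log n)$ bits. The reduction is therefore polynomial. ∎
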